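# The Baïou–Correa inequalities for 2-edge connected subgraphs: tight worst-case bounds for linear and semidefinite formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a simple connected graph with $n$ nodes and a root $r$, and consider the convex hull of the node-edge incidence vectors of its 2-edge connected subgraphs through $r$. Baïou and Correa strengthened the cut relaxation of this polytope by two exponential families of inequalities. We show that the worst-case size of a relaxation at least as strong as theirs is $n^{\Theta(\log n)}$. First, for every $G$ we construct a linear relaxation of size $n^{O(\log n)}$ that implies all their inequalities. Our main result is that this size is necessary, even for semidefinite programs and even if a polynomial loss is accepted. There is a constant $c>0$ such that, if $G$ has a $K_t$ minor with $t$ large, then for a suitable root and one prescribed terminal, every semidefinite relaxation of size at most $t^{c\log t}$ misses the Baïou–Correa bound by a factor $t^c$ for some weights in $\{0,\pm1\}$. There are such examples of maximum degree three with weights on the nodes only.

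*Key words and phrases.* Polyhedral combinatorics, graph connectivity, extended formulations, semidefinite programming.

## 1. Introduction

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ nodes and a *root* $r\in V$. Nodes and edges carry weights of arbitrary sign. The problem $r$-2ECSP asks for a 2-edge connected subgraph through $r$ of least total weight. It was introduced by Baïou and Correa [2] as a model of reliable networks in which sites, as well as links, have to be chosen. It contains the spanning and Steiner problems whose polytopes were studied in [19] and [3].

A subgraph is identified with its incidence vector $(x,y)\in\{0,1\}^E\times\{0,1\}^V$. The convex hull of the solutions is denoted by $r$-2ECSP$(G)$. As in [2], the empty subgraph and the single node $r$ count as solutions. For $W\subset S\subseteq V$, we write $\bar S=V\setminus S$, and $\delta_S(W)$ for the set of edges between $W$ and $S\setminus W$. We put $\delta(W)=\delta_V(W)$. The *cut relaxation* $P(G)$ is given by

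$$x(\delta(W))\ge 2y_v\qquad (r\in W\subset V,\ v\notin W),\tag{1}$$
$$x_e\le y_v\qquad (v\in V,\ e\in\delta(v)),\tag{2}$$
$$x_e\ge0\qquad(e\in E),\tag{3}$$
$$y_v\le1\qquad(v\in V).\tag{4}$$

Baïou and Correa found fractional extreme points of $P(G)$ in series-parallel graphs, and they proposed the valid inequalities

$$x(\delta_S(W))+2y(\bar S)-2x(F)\ge2y_v,\tag{5}$$
$$x(\delta_S(W)\setminus\{e\})+y(\bar S)-x(F)\ge y_v.\tag{6}$$

Here $r\in W\subset S\subseteq V$, $v\in S\setminus W$, $F$ is a forest in the subgraph induced by $\bar S$, and $e$ is an edge of $\delta_S(W)$, if there is one. (In [2] the forest is maximal; the other cases follow by (3).) Let $B(G)$ be the polytope defined by (1)–(6). Together with (3), each of (5) and (6) implies $\ell(x,y)\ge y_v$, where

$$\ell(x,y)=x(\delta_S(W))+y(\bar S)-x(F).\tag{7}$$

These inequalities include facets of $r$-2ECSP$(G)$, and they can be separated in polynomial time in series-parallel graphs [2]. That paper ends by asking about their separation in general graphs. The purpose of separation is to compute the bound given by $B(G)$, and any tractable convex set between $r$-2ECSP$(G)$ and $B(G)$ gives a bound at least as good. We determine how large a formulation of such a set has to be.

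A *semidefinite formulation of size $R$* of a convex set $Q$ is a description

$$Q=\{\xi:\ (\xi,\eta)\in\mathcal A\text{ and }M(\xi,\eta)\succeq0\text{ for some }\eta\},$$

where $\mathcal A$ is an affine space and $M$ is an affine map into the symmetric $R\times R$ matrices. The formulation is *linear* if $M$ is diagonal. A *relaxation* is a convex set containing $r$-2ECSP$(G)$.

The worst-case answer is $n^{\Theta(\log n)}$ for both kinds of formulation. Every graph has a relaxation inside $B(G)$ with a linear formulation of size $n^{O(\log n)}$ (Theorem 2). Conversely, suppose that $G$ has a $K_t$ minor with $t$ large. Then, for suitable $r$ and $v$, no relaxation with a semidefinite formulation of size at most $t^{c\log t}$ satisfies even the weak inequalities $\ell\ge t^{-c}y_v$ (Theorem 10). Here $c>0$ is an absolute constant.

The closest classical situation is that of the clique inequalities of the stable set polytope. Yannakakis [21] showed how to imply them with a linear formulation of size $n^{O(\log n)}$, and Göös [11] proved that polynomial size does not suffice; see [8] for general packing problems. There, however, Lovász's theta body gives a semidefinite formulation of polynomial size [14]. Our result shows that (5) and (6) have no such counterpart.

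The upper bound is an application of the procedure of Fiorini, Huynh and Weltge [9], which strengthens a relaxation along a Boolean formula. Our main contribution is the lower bound. It does not follow from lower bounds for the integer polytope, since every intermediate set is allowed. Exponential lower bounds for semidefinite relaxations of other problems were recently obtained by Kothari and Lin [16] and by Pelleriti and Pokutta [20], following Lee, Raghavendra and Steurer [17]. From [17] we take the plan of turning a small formulation into a sum of squares of low degree by means of entropy and random restrictions. We prove the version that we need. Relations between linear formulations and monotone complexity are developed in [12] and [10]. As in [12], our argument plays the linear growth of a slack against the quadratic growth of its possible certificates.

Section 2 gives the formulation. Section 3 proves the lower bound and its consequences. Section 4 contains remarks and questions. Throughout, $[k]=\{1,\dots,k\}$, $\log$ has base 2, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. All constants in $O(\cdot)$ are absolute.

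## 2. A formulation of quasi-polynomial size

Fix $v\ne r$, and let $Q\subseteq P(G)$ be a polytope. For an edge $e$ and nodes $a,b$, define

$$Q^e_0(a,b)=\begin{cases}Q&\text{if }a=b,\\ Q\cap\{x_{ab}=1\}&\text{if }ab\in E\setminus\{e\},\\ \emptyset&\text{otherwise,}\end{cases}$$

$$Q^e_{i+1}(a,b)=\operatorname{conv}\bigcup_{u\in V}\big(Q^e_i(a,u)\cap Q^e_i(u,b)\big).$$

Put $Q^+=\bigcap_{e\in E}Q^e_{\lceil\log n\rceil}(r,v)$, so that $Q^+\subseteq Q$. This is the operator of [9] for the usual repeated-squaring formula for connectivity.

**Lemma 1.** *(i) Every solution of $r$-2ECSP that contains $v$ and belongs to $Q$ belongs to $Q^+$.*

*(ii) Let $r\in W$, $v\notin W$ and $e\in E$. A linear inequality that holds on $Q\cap\{x_f=1\}$ for every $f\in\delta(W)\setminus\{e\}$ holds on $Q^+$.*

*Proof.* By induction, a subgraph in $Q$ that has an $a$–$b$ walk of length at most $2^i$ avoiding $e$ belongs to $Q_i^e(a,b)$. This gives (i).

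For (ii), we show that the inequality holds on $Q^e_i(a,b)$ whenever $a\in W$ and $b\notin W$. For $i=0$ this is the hypothesis. For the induction step, note that for every $u$ one of the pairs $(a,u)$, $(u,b)$ has its first node in $W$ and its second node outside. □

**Theorem 2.** *For every $G$ and $r$ there is a polytope $Q$ with $r\text{-2ECSP}(G)\subseteq Q\subseteq B(G)$ that has a linear formulation of size $n^{O(\log n)}$. The formulation can be constructed in time $n^{O(\log n)}$.*

*Proof.* Fix $v\neq r$, and let $P_i=P(G)\cap\{y_v=i\}$ for $i=0,1$. Define $Q_v=\operatorname{conv}(P_0\cup P_1^{++})$. By Lemma 1(i), $Q_v$ contains all solutions. We claim that it satisfies all inequalities (5) and (6) for this $v$.

Write $g=y(\bar S)-x(F)$. Root each component of $(\bar S,F)$ at an arbitrary node, and apply (2) to every other node and the edge to its parent. This shows that, on $P(G)$, we have $g\ge0$ and $g\ge y_u$ for every $u\in\bar S$. In particular (5) and (6) hold on $P_0$.

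An edge $f\in\delta(W)$ either belongs to $\delta_S(W)$ or has an end in $\bar S$. In the second case $x_f=1$ forces $g\ge1$. Hence Lemma 1(ii) gives (6) on $P_1^+$.

Now take a point of $P_1^+$ with $x_f=1$, where $f\in\delta(W)$. If $f$ has an end in $\bar S$, then $2g\ge2$. Otherwise, by (6),

$$x(\delta_S(W))+2g\ \ge\ x_f+\big(x(\delta_S(W)\setminus\{f\})+g\big)\ \ge\ 2.$$

A second application of Lemma 1(ii) gives (5) on $P_1^{++}$. This proves the claim, and we take $Q=\bigcap_{v\ne r}Q_v$.

The polytope $P(G)$ has a flow formulation of polynomial size. Sizes add under intersection. By Balas's theorem [4] they also add, up to one extra inequality for each polytope, when one takes the convex hull of a union. Each of the $2\lceil\log n\rceil$ levels of the recursion therefore multiplies the size by $O(n)$, and the intersections over $e$ and $v$ contribute a polynomial factor. All these steps are explicit, and empty polytopes can be discarded by linear programming. □

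Thus, for all rational weights, a lower bound at least as good as that of $B(G)$ can be computed in quasi-polynomial time.

## 3. The lower bound

The validity proof above works by locating a place where a solution leaves $W$. We show that a formulation cannot avoid this search. In our instances a path may cross $\bar S$ many times, but long trees of $F$ tie these crossings together, so that they contribute little to $\ell$.

Let $k=2^h$ be large, and put

$$m=k^2,\qquad u=(2m)^8,\qquad J=m^2,\qquad N=2uJ=2^9k^{20}.$$

### 3.1. The instances

The elements of $[m]$ are called *columns*. For $a,j\in[k]$, column $(a-1)k+j$ has *group* $a$ and *color* $j$. Extend each $z\in\{0,1\}^{m-1}$ by $z_0=0$ and $z_m=1$. We say that $z$ has a *change* in column $i$ if $z_{i-1}\ne z_i$. Let $\tau_j(z)$ be the number of changes of color $j$. For $w\in\{0,1\}^k$ define

$$L(z,w)=\sum_{j=1}^k\big(w_j+(1-w_j)\tau_j(z)\big).$$

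Every $z$ has a change, so $L\ge1$.

The vectors $z$ and $w$ will be read from two tables, $s\in\{0,1\}^{[m-1]\times\mathbb Z_N}$ and $b\in\{0,1\}^{[k]\times\mathbb Z_N}$. For pointers $\pi\in\mathbb Z_N^{m-1}$ and $\lambda\in\mathbb Z_N^k$, write $s_\pi=(s_{i,\pi_i})_i$ and $b_\lambda=(b_{j,\lambda_j})_j$. Put $\pi_0=\pi_m=0$ and $p_i(\pi)=(\pi_{i-1},\pi_i)\in\mathbb Z_N^2$.

The *tracks* are the symbols $0,1$ and the pairs in $[k]\times\mathbb Z_N$. Given $\lambda$, the $k$ tracks $(j,\lambda_j)$ are *special* and the others are *ordinary*.

Consider pairs $\alpha=(\lambda,\gamma)$ and $\beta=(\pi,q)$, where $\gamma$ and $q$ assign elements $\gamma_{\theta i},q_{\theta i}\in\mathbb Z_N^2$ to each track $\theta$ and column $i$. We require $\gamma_{\theta i}=0$ and $q_{\theta i}=p_i(\pi)$ for $\theta\in\{0,1\}$; the other entries are arbitrary. Call $\alpha$ and $\beta$ *matched* if, for all $i$,

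$$q_{\theta i}=\gamma_{\theta i}\quad(\theta\text{ special}),\qquad q_{\theta i}=\gamma_{\theta i}+p_i(\pi)\quad(\theta\text{ ordinary}).$$

A matched pair is determined by a free choice of $(\alpha,\pi)$, and also by a free choice of $(\beta,\lambda)$. So, for a uniformly random matched pair,

$$\pi\text{ is uniform given }\alpha,\qquad\lambda\text{ is uniform given }\beta.\tag{8}$$

**Lemma 3.** *Let $G$ have a $K_t$ minor, where $t\ge k^{64}$. There are nodes $r\ne v$, functions $\ell_{\alpha,s}$ of the form (7) for these nodes, and 2-node connected subgraphs $H_{\beta,b}$ through $r$ and $v$, such that $\ell_{\alpha,s}(H_{\beta,b})\le t^2$ for all $\alpha,s,\beta,b$, and*

$$\ell_{\alpha,s}(H_{\beta,b})=L(s_\pi,b_\lambda)\qquad\text{whenever $\alpha$ and $\beta$ are matched.}$$

*Proof.* Suppose first that $G=K_t$. Choose distinct nodes $r,r',v,v'$ and $(\theta,i,p)$, for all tracks $\theta$, columns $i$ and $p\in\mathbb Z_N^2$. Their number is $4+(kN+2)mN^2$, which is at most $k^{64}$ for large $k$.

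*The subgraph $H_{\beta,b}$.* The *active* tracks are $0$, $1$ and the pairs $(j,a)$ with $b_{j,a}=1$. For each active track $\theta$, take the path

$$r,\ (\theta,1,q_{\theta1}),\ \dots,\ (\theta,m,q_{\theta m}),\ v.$$

On track 1, insert $r'$ after $r$ and $v'$ before $v$. In every column, join the node of the path of track 0 to the node of each other path. The resulting graph is 2-node connected.

*The function $\ell_{\alpha,s}$.* Extend $s$ by a row $0$ of zeros and a row $m$ of ones. A node $(\theta,i,p)$ of an ordinary track has *position* $(p',p'')=p-\gamma_{\theta i}$ and *type* $(s_{i-1,p'},s_{i,p''})$. It is *mixed* if its type is $(0,1)$ or $(1,0)$.

Let $\bar S$ consist of the mixed nodes and all nodes of special tracks. Let $W$ consist of $r$, $r'$ and the nodes of type $(0,0)$. The set $F$ is built in three steps.

- For each special track $\theta=(j,\lambda_j)$, take the path through the nodes $(\theta,i,\gamma_{\theta i})$, $i=1,\dots,m$. Call it *spine $j$*.
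- Join each mixed node of track 0 in column $i$ to the $i$th node of spine $j$, where $j$ is the color of $i$.
- Join every other mixed node to the node of track 0 with the same column and position.

The last two steps only attach new leaves, so $F$ is a forest.

*The value.* Clearly $\ell_{\alpha,s}(H)\le t^2$ for every subgraph $H$ of $K_t$. Let $\alpha,\beta$ be matched, and put $H=H_{\beta,b}$, $z=s_\pi$ and $w=b_\lambda$. All nodes of $H$ on ordinary tracks in column $i$ have position $p_i(\pi)$, and hence type $(z_{i-1},z_i)$. Therefore $H$ has no edge in $\delta_S(W)$. So $\ell_{\alpha,s}(H)$ is the number of components of the forest $(V(H)\cap\bar S,\ E(H)\cap F)$.

For each change of $z$, the mixed nodes of $H$ in that column form a star of this forest. If $w_j=1$, then spine $j$ lies in $H$ and forms one component together with all stars of color $j$. If $w_j=0$, then $H$ avoids the track $(j,\lambda_j)$, and these stars are $\tau_j(z)$ separate components. The total is $L(z,w)$.

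*General $G$.* Fix disjoint trees $T_a$ in $G$, one for each node $a$ of $K_t$. Represent each edge $aa'$ of $K_t$ by an edge of $G$ between $T_a$ and $T_{a'}$. Replace $H$ by the representatives of its edges together with, for each $a\in V(H)$, the smallest subtree of $T_a$ containing their ends in $T_a$.

The new graph is 2-node connected. Indeed, if a node of the subtree for $a$ is deleted, every remaining piece of this subtree is joined by a representative to the rest of the graph. That rest is connected because $H-a$ is.

Replace $W$ and $\bar S$ by the unions of the node sets of the corresponding trees. Replace $F$ by its representatives together with the trees $T_a$, $a\in\bar S$. A subtree has one more node than edges, so the values $\ell_{\alpha,s}(H_{\beta,b})$ do not change. The new $r$ is the end in $T_r$ of the representative of $rr'$, and the new $v$ is the end in $T_v$ of the representative of $vv'$. Both lie in all the subgraphs. □

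### 3.2. From formulations to polynomials

We start with the standard factorization theorem [13], with a normalization of the traces.

**Lemma 4.** *Let $Q$ have a semidefinite formulation of size $R$. Take finitely many points $\xi_j\in Q$ and finitely many affine functions $g_i$ that are nonnegative on $Q$. Let $K\ge R+1$ be an upper bound on all $g_i(\xi_j)$. Then $g_i(\xi_j)=\langle X_i,Y_j\rangle$ for positive semidefinite matrices $X_i,Y_j$ whose order and traces are at most $K$.*

*Proof.* Replace $\mathcal A$ by the affine hull of the feasible pairs $(\xi,\eta)$, and restrict $M$ to its range at a relative interior point. The formulation is then strictly feasible. Semidefinite duality gives $g_i=\langle X_i',M\rangle+c_i$ on $\mathcal A$, with $X'_i\succeq0$ and $c_i\ge0$. This is a factorization of order at most $R+1$.

After restricting to the span of the ranges of the $X_i$, we may choose a positive definite $\bar X\in\operatorname{conv}\{X_i\}$ of maximum determinant. Replace $X_i$ by $\bar X^{-1/2}X_i\bar X^{-1/2}$ and $Y_j$ by $\bar X^{1/2}Y_j\bar X^{1/2}$, so that $\bar X=I$. Maximality gives $\operatorname{tr}(X_i-I)\le0$. Also $\operatorname{tr}Y_j=\langle\bar X,Y_j\rangle\le K$. □

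We need three matrix inequalities. Here $P,P'\succeq0$, logarithms are taken on the range, and $A,B$ are arbitrary matrices of the same shape:

$$\|P^{1/2}-P'^{1/2}\|^2\le\operatorname{tr}(P\ln P-P\ln P'-P+P')\quad\text{if }\operatorname{range}P\subseteq\operatorname{range}P',\tag{9}$$
$$\operatorname{tr}(P\ln P)\le\operatorname{tr}(P\ln P')\quad\text{if }P\preceq P',\tag{10}$$
$$\|(A^TA)^{1/2}-(B^TB)^{1/2}\|^2\le2\|A-B\|^2.\tag{11}$$

Inequality (9) follows from its scalar case by summing over pairs of eigenvectors of $P$ and $P'$, weighted by their squared inner products. Inequality (10) follows from the operator monotonicity of the logarithm [5]. Inequality (11) is due to Araki and Yamagami [1].

For a vector-valued or matrix-valued function $g$ on $\{0,1\}^\nu$ and $I\subseteq[\nu]$, write $\hat g(I)=\mathbb E_z\,(-1)^{\sum_{i\in I}z_i}g(z)$ for its Fourier coefficient.

**Lemma 5.** *Let $X(s)$, for $s\in\{0,1\}^{[\nu]\times\mathbb Z_N}$, and $Y(\pi,z)$, for $\pi\in\mathbb Z_N^\nu$ and $z\in\{0,1\}^\nu$, be positive semidefinite matrices of order $R\le K$. Put $X(\pi,z)=\mathbb E[X(s)\mid s_\pi=z]$, with $s$ uniform. Suppose that*

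$$\operatorname{tr}X(s)\le K\ \text{ for all }s,\qquad\sum_{\pi,z}\operatorname{tr}Y(\pi,z)\le K,\qquad T:=\sum_{\pi,z}\langle X(\pi,z),Y(\pi,z)\rangle\le3.$$

*Then there are matrix-valued functions $A_\pi(z)$, with $R$ columns, such that*

(i) $A_\pi(z)^TA_\pi(z)\preceq X(\pi,z)$ *for all $\pi,z$;*

(ii) $\sum_{\pi,z}\langle X(\pi,z)-A_\pi(z)^TA_\pi(z),\,Y(\pi,z)\rangle=O((\nu+\ln K)/J)$;

(iii) $\mathbb E_\pi\|\hat A_\pi(I)\|^2\le Ku^{-|I|}$ *for all $I\subseteq[\nu]$.*

*Proof.* If $T=0$, take $A_\pi=0$. Otherwise we reveal the table $s$ gradually, and find a stage at which the next entries have little effect.

*Step 1: patterns.* A *pattern* $\sigma$ is a partial assignment of values to the entries of $s$. Let $X(\sigma)$ be the average of $X(s)$ over its extensions. We regard $o=(\pi,z)$ as a pattern with one entry in each row. For $j=0,\dots,J$, a pattern has *level* $j$ if it fixes exactly $N_j=(J+j)u$ entries in every row. For such a pattern put

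$$\omega_\sigma(o)=(2N/N_j)^\nu\,\mathbf 1[o\subseteq\sigma].$$

This is the indicator of $o\subseteq\sigma$ divided by its probability for a uniform pattern of level $j$.

Let $C(\sigma)$ be the matrix formed by placing the blocks $\sqrt{\omega_\sigma(o)}\,Y(o)^{1/2}$ side by side, in a fixed order. Define

$$\rho(\sigma,\sigma')=C(\sigma)^TX(\sigma')C(\sigma),\qquad\rho(\sigma)=\rho(\sigma,\sigma).$$

At every level, $\mathbb E\operatorname{tr}\rho(\sigma)=T$.

For $j<J$, let $\sigma\subset\sigma'$ be a uniformly random nested pair of levels $j$ and $j+1$. Put $\kappa=(N_{j+1}/N_j)^\nu$, so that $\ln\kappa\le\nu/J$. Then

$$\mathbb E[X(\sigma')\mid\sigma]=X(\sigma),\qquad\mathbb E[\omega_\sigma(o)\mid\sigma']=\omega_{\sigma'}(o),\qquad\omega_\sigma(o)\in\{0,\kappa\,\omega_{\sigma'}(o)\}.\tag{12}$$

*Step 2: choice of the level.* Write $\mathcal E(P)=\operatorname{tr}(P\ln P)$, and let $\Phi_j=\mathbb E\,\mathcal E(\rho(\sigma))$ at level $j$. The mean of $\rho(\sigma,\sigma')$ given $\sigma$ is $\rho(\sigma)$. So (9) yields

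$$\Delta_j:=\mathbb E\|\rho(\sigma,\sigma')^{1/2}-\rho(\sigma)^{1/2}\|^2\le\mathbb E\,\mathcal E(\rho(\sigma,\sigma'))-\Phi_j.$$

Now fix $\sigma'$. The matrix $\rho(\sigma,\sigma')$ has the same nonzero eigenvalues as

$$P_\sigma=X(\sigma')^{1/2}C(\sigma)C(\sigma)^TX(\sigma')^{1/2}.$$

By (12), $P_\sigma$ has mean $P_{\sigma'}$ and satisfies $P_\sigma\preceq\kappa P_{\sigma'}$. Hence (10) gives

$$\mathbb E[\mathcal E(P_\sigma)\mid\sigma']\le\mathcal E(P_{\sigma'})+\ln\kappa\cdot\operatorname{tr}P_{\sigma'}.$$

It follows that $\Delta_j\le\Phi_{j+1}-\Phi_j+3\nu/J$.

At level $J$ we have $\operatorname{tr}\rho(\sigma)\le2^\nu K^2$, so $\Phi_J\le3\ln(2^\nu K^2)$. Since $\rho(\sigma)$ has rank at most $R$, convexity gives $\Phi_0\ge T\ln(T/R)\ge-1-3\ln K$. Summing over $j$, we find a level with

$$\Delta_j=O((\nu+\ln K)/J).$$

Fix this level.

*Step 3: square roots.* For each pattern $\sigma$ of level $j$ or $j+1$, take a singular value decomposition $X(\sigma)^{1/2}C(\sigma)=U_1\Sigma U_2^T$. Here $U_1$ is orthogonal of order $R$, and $U_2$ has $R$ orthonormal columns. Put $A(\sigma)=U_2U_1^TX(\sigma)^{1/2}$. Then

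$$A(\sigma)^TA(\sigma)=X(\sigma),\qquad A(\sigma)C(\sigma)=\rho(\sigma)^{1/2}.$$

Consequently $(A(\sigma')-A(\sigma))C(\sigma)$ is the sum of the three matrices

$$A(\sigma')\big(C(\sigma)-C(\sigma')\big),\qquad\rho(\sigma')^{1/2}-\rho(\sigma,\sigma')^{1/2},\qquad\rho(\sigma,\sigma')^{1/2}-\rho(\sigma)^{1/2}.$$

By (12), the mean squared norm of the first is

$$\sum_o\mathbb E\Big[\big(\sqrt{\omega_\sigma(o)}-\sqrt{\omega_{\sigma'}(o)}\big)^2\langle X(\sigma'),Y(o)\rangle\Big]=(2-2\kappa^{-1/2})T\le3\nu/J.$$

By (11), that of the second is at most twice as large. That of the third is $\Delta_j$. Expanding the sum in blocks, we obtain

$$\sum_o\mathbb E\Big[\|(A(\sigma')-A(\sigma))Y(o)^{1/2}\|^2\ \Big|\ o\subseteq\sigma\Big]=O((\nu+\ln K)/J).\tag{13}$$

*Step 4: averaging the new entries.* Condition on $o=(\pi,z)\subseteq\sigma$. The pair $(\sigma,\sigma')$ is then specified by the pattern $\sigma_0=\sigma\setminus o$, the set $\Lambda$ of entries fixed by $\sigma'$ but not by $\sigma$, and uniform values on $\Lambda$. The law of $\chi=(\sigma_0,\Lambda)$ depends on $\pi$ but not on $z$.

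Let $A_{\pi,\chi}(z)$ be the average of $A(\sigma')$ over the values on $\Lambda$. Let $A_\pi(z)$ be the vertical stack of the matrices $\sqrt{\Pr(\chi)}\,A_{\pi,\chi}(z)$. Then

$$X(\pi,z)-A_\pi(z)^TA_\pi(z)=\mathbb E\Big[(A(\sigma')-A_{\pi,\chi}(z))^T(A(\sigma')-A_{\pi,\chi}(z))\ \Big|\ o\subseteq\sigma\Big].$$

This proves (i). The mean minimizes the mean squared distance, and $A(\sigma)$ does not depend on the values on $\Lambda$. So (13) proves (ii).

For (iii), let $\pi$ be uniform. Condition on $\sigma_0$ and on $\Lambda'=\Lambda\cup\{(i,\pi_i):i\in[\nu]\}$, which has $u+1$ entries in each row. The entries $(i,\pi_i)$ are then independent and uniform in the rows of $\Lambda'$. Let $g$ be $A(\sigma')$, regarded as a function of the values on $\Lambda'$. We have

$$\hat A_{\pi,\chi}(I)=\hat g(\{(i,\pi_i):i\in I\}).$$

The argument of $\hat g$ is uniform among $(u+1)^{|I|}$ sets, and $\|g\|^2=\operatorname{tr}X(\sigma')\le K$. Parseval's identity gives (iii). □

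From now on, a *polynomial* is multilinear and has its coefficients in a Euclidean space.

**Lemma 6.** *In the setting of Lemma 3, let $0<\varepsilon\le1$. Let $Q$ contain all $H_{\beta,b}$, satisfy all inequalities $\ell_{\alpha,s}\ge\varepsilon$, and have a semidefinite formulation of size $R$. Suppose that $K\ge\max\{R+1,t^2\}$ and $\ln K\le m$. Let $\mu$ be a probability distribution on the points $(z,w)$ with $L(z,w)\le3$. Then there is a polynomial $\psi(z,w)$ of degree at most $d=\lceil\log K/\log(2m)\rceil+1$ such that*

$$\|\psi\|^2\le4L\ \text{ at all 0/1 points},\qquad\mathbb E_\mu\big|\,\|\psi\|^2-(L-\varepsilon)\big|=O(1/m).$$

*Proof.* Lemma 4 gives factors $X_\alpha(s)$ and $Y_\beta(b)$ of the values $\ell_{\alpha,s}(H_{\beta,b})-\varepsilon$. Let $X_\alpha(\pi,z)$ and $Y_\beta(\lambda,w)$ be their averages subject to $s_\pi=z$ and $b_\lambda=w$. For matched pairs,

$$\langle X_\alpha(\pi,z),Y_\beta(\lambda,w)\rangle=L(z,w)-\varepsilon.$$

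For each $\alpha$, apply Lemma 5 to $X_\alpha$. As the second family take

$$N^{-(m-1)}\sum_w\mu(z,w)Y_\beta(\lambda,w),$$

where $\beta$ is determined by $(\alpha,\pi)$. Here $T=\mathbb E_\mu(L-\varepsilon)\le3$. We obtain a function $A_{\alpha\beta}(z)$ for each matched pair.

Next, for each $\beta$, apply Lemma 5 to $Y_\beta$. As the second family take

$$N^{-k}\sum_z\mu(z,w)A_{\alpha\beta}(z)^TA_{\alpha\beta}(z),$$

where $\alpha$ is determined by $(\beta,\lambda)$. The hypotheses hold by part (i) of the first application. We obtain functions $B_{\alpha\beta}(w)$.

Let $\psi_0(z,w)$ be the list of the matrices $\sqrt{\Pr(\alpha,\beta)}\,A_{\alpha\beta}(z)B_{\alpha\beta}(w)^T$, with the uniform distribution on matched pairs. Then

$$\|\psi_0\|^2=\mathbb E_{\alpha,\beta}\langle A_{\alpha\beta}^TA_{\alpha\beta},B_{\alpha\beta}^TB_{\alpha\beta}\rangle.$$

By (8) and parts (i) and (ii) of Lemma 5,

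$$\|\psi_0\|^2\le L-\varepsilon\ \text{ everywhere},\qquad\mathbb E_\mu\big(L-\varepsilon-\|\psi_0\|^2\big)=O(m/J)=O(1/m).$$

By part (i), all values and all Fourier coefficients of $A_{\alpha\beta}$ and $B_{\alpha\beta}$ have squared norm at most $K$. Use this bound for one factor and part (iii) for the other. This gives

$$\|\hat\psi_0(I,I')\|\le Ku^{-\max\{|I|,|I'|\}/2}\le K(2m)^{-2(|I|+|I'|)}.$$

Let $\psi$ be the Fourier truncation of $\psi_0$ to degree $d$. There are at most $2m$ variables, so at every point

$$\|\psi-\psi_0\|\le K\sum_{i>d}(2m)^{-i}\le\frac1{2m}.$$

Both assertions follow, since $L\ge1$ everywhere and $L\le3$ on the support of $\mu$. □

### 3.3. Polynomials of low degree

We now show that, for a suitable $\mu$, the polynomial of Lemma 6 cannot have small degree.

**Lemma 7.** *Let $g(\zeta)=\sum_Ic_I\prod_{i\in I}\zeta_i$ have degree at most $d$ and norm at most 1 on $\{0,1\}^\nu$. Then $\|g(\zeta)\|\le2^{7d}$ whenever all $\zeta_i$ are complex numbers of modulus 1. In particular $\sum_I\|c_I\|^2\le2^{14d}$.*

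*Proof.* By multilinearity, $\|g\|\le1$ on $[0,1]^\nu$. Write $\zeta=\frac12\mathbf 1+\xi+\mathrm i\eta$ with $\xi,\eta$ real. The function

$$(a,b)\mapsto g(\tfrac12\mathbf 1+a\xi/6+b\eta/4)$$

has norm at most 1 on $[-1,1]^2$, and equals $g(\zeta)$ at $(6,4\mathrm i)$.

By Bernstein's growth inequality [18], a univariate complex polynomial of degree at most $d$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|a|+1)^d$ at every $a\in\mathbb C$. Applying linear functionals extends this to vector values. Using it in each variable gives $\|g(\zeta)\|\le13^d9^d\le2^{7d}$. The last assertion is Parseval's identity on the torus. □

The next lemma says that a bounded polynomial of low degree varies little along a monotone chain.

**Lemma 8.** *Let $g$ be as in Lemma 7, with $\nu=2^l$ variables indexed by $0,\dots,\nu-1$. Let $\zeta^{(i)}$ be the 0/1 point whose ones are the coordinates smaller than $i$. Then*

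$$\Big(\sum_{i=0}^{\nu-1}\|g(\zeta^{(i+1)})-g(\zeta^{(i)})\|^2\Big)^{1/2}\le2^{7d}\binom{l+d}{d}.$$

*Proof.* The $i$th difference is the sum of the $c_I$ with $\max I=i$. Write the indices with $l$ binary digits, the most significant first. For a set $I$ with maximum $i$, let $a_j$ be the number of elements of $I\setminus\{i\}$ whose first disagreement with $i$ is at digit $j$. Call $a=(a_1,\dots,a_l)$ the *profile* of $I$.

Let $c_{i,a}$ be the sum of the $c_I$ with maximum $i$ and profile $a$. At most $\binom{l+d}d$ profiles occur. By the triangle inequality, it suffices to prove for each $a$ that

$$\sum_i\|c_{i,a}\|^2\le2^{14d}.\tag{14}$$

Let $T=\{j:a_j>0\}$. Call an index *good* if all its digits in $T$ are 1. If $i$ is not good, then $c_{i,a}=0$. Partition the indices that are not good into *blocks*, according to their prefix up to and including their first zero digit in $T$. For a good $i$ and $j\in T$, the indices whose first disagreement with $i$ is at digit $j$ form exactly one block, which we call $B_j(i)$.

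Take independent uniform complex numbers of modulus 1: one number $\omega_B$ for each block $B$, and one number $\omega_i$ for each good $i$. Substitute

$$\zeta_i=\omega_B\quad(i\in B),\qquad\zeta_i=\omega_i\prod_{j\in T}\omega_{B_j(i)}^{-a_j}\quad(i\text{ good}).$$

For a good $i$, the monomial of a set $I$ becomes $\omega_i$ if and only if $I$ consists of $i$ and exactly $a_j$ elements of $B_j(i)$ for each $j\in T$. These are the sets with maximum $i$ and profile $a$. So the $c_{i,a}$, for good $i$, are Fourier coefficients of $g(\zeta(\omega))$ at distinct characters. Lemma 7 and Parseval's identity give (14). □

Choose a group $a\in[k]$ and three distinct colors $j_1,j_2,j_3$, uniformly at random. For $e\in\{1,2,3\}$, let $z^e$ be the vector whose only change is in the column of group $a$ and color $j_e$. For a nonempty $U\subseteq\{1,2,3\}$, let $w^U$ be the incidence vector of $\{j_e:e\in U\}$. Put $\xi_U=(z^{\min U},w^U)$, and note that $L(\xi_U)=|U|$.

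**Lemma 9.** *Let $\psi(z,w)$ be a polynomial of degree at most $d$ with $\|\psi\|^2\le4L$ at all 0/1 points. Put $D=2^{7d}\binom{h+1+d}{d}$. Then*

$$\mathbb E\sum_{\emptyset\ne U\subseteq\{1,2,3\}}(-1)^{|U|+1}\|\psi(\xi_U)\|^2\ \ge\ -O(D/\sqrt k).$$

*Proof.* For $e\in U$ write $\psi^e_U=\psi(z^e,w^U)$, and write $\psi_U=\psi(\xi_U)$. All these vectors have squared norm at most 12. We first claim that

$$\mathbb E\|\psi_U^e-\psi_U^{e'}\|^2\le12D^2/k\qquad(e,e'\in U).\tag{15}$$

Let $e\ne e'$, and fix the colors and $w=w^U$. The $2k$ columns of colors $j_e$ and $j_{e'}$ cut the sequence $z_0,\dots,z_m$ into $2k+1$ intervals. Give the value 0 to the first interval, the value 1 to the last, and the values $1-\zeta_0,\dots,1-\zeta_{2k-2}$ to the others, in order.

For every 0/1 vector $\zeta$, all changes have color $j_e$ or $j_{e'}$, so $L=|U|$. Thus $\psi$ restricts to a polynomial in $\zeta$ of degree at most $d$ and squared norm at most 12. Along the chain of Lemma 8, $z$ has a single change, which visits the $2k$ columns in order. The two columns of each group give one step of the chain. Lemma 8, with $l=h+1$ and one dummy variable, gives (15) after averaging over the $k$ groups.

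Next fix $a$ and $j_1$, and set $z=z^1$ and $w_{j_1}=1$. Then $L\le k$ for all values of the other $k-1$ variables $w_j$. In the resulting polynomial, the coefficient of $w_{j_2}w_{j_3}$ is $\psi^1_{123}-\psi^1_{12}-\psi^1_{13}+\psi^1_1$. By Lemma 7,

$$\mathbb E\|\psi^1_{123}-\psi^1_{12}-\psi^1_{13}+\psi^1_1\|^2\le4k\,2^{14d}\Big/\binom{k-1}2=O(D^2/k).\tag{16}$$

The same holds when $1,2,3$ are permuted.

Define $\tilde\psi_1=\psi_{12}+\psi_{13}-\psi_{123}$, and define $\tilde\psi_2,\tilde\psi_3$ symmetrically. By (15) and (16), $\mathbb E\|\tilde\psi_e-\psi_e\|=O(D/\sqrt k)$. All norms are bounded by a constant, so also

$$\mathbb E\big|\|\tilde\psi_e\|^2-\|\psi_e\|^2\big|=O(D/\sqrt k).$$

Finally, expanding the squares gives the identity

$$\sum_{e=1}^3\|\tilde\psi_e\|^2-\sum_{|U|=2}\|\psi_U\|^2+\|\psi_{123}\|^2=\|\psi_{12}+\psi_{13}+\psi_{23}-2\psi_{123}\|^2\ge0.$$

The lemma follows. □

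### 3.4. The size of a relaxation

**Theorem 10.** *There are constants $c>0$ and $t_0$ with the following property. Every graph $G$ with a $K_t$ minor, $t\ge t_0$, has nodes $r\ne v$ for which the following holds. Let $Q$ be a convex set that contains all 2-node connected subgraphs through $r$ and $v$ and has a semidefinite formulation of size at most $t^{c\log t}$. Then there are a function $\ell$ of the form (7), for these nodes, and a point $(x,y)\in Q$ with*

$$y_v=1\qquad\text{and}\qquad\ell(x,y)<t^{-c}.$$

*Proof.* Let $k=2^h$ be the largest power of two with $k^{64}\le t$. For large $t$ we have $t\le k^{65}$. Take $r$ and $v$ from Lemma 3. Let $c\le1/260$, and put $\varepsilon=t^{-c}$, so that $\varepsilon\ge k^{-1/4}$.

Suppose that the conclusion fails. Then $Q\cap\{y_v=1\}$ contains all $H_{\beta,b}$ and satisfies all inequalities $\ell_{\alpha,s}\ge\varepsilon$. For large $t$, Lemma 6 applies to this set with $K=t^{2c\log t}$. Take for $\mu$ the law of $\xi_U$, with $U$ uniform among the seven nonempty sets. We obtain a polynomial $\psi$ of degree at most $d$, where

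$$d\le\frac{2c(65h)^2}{2h}+2=65^2ch+2.$$

If $d\le\eta h$ with $\eta<1/2$, then $\log D=O(h\,\eta\log(1/\eta))$. We may therefore fix $c$ so small that $D\le k^{1/8}$ for all large $t$.

Since $L(\xi_U)=|U|$, Lemma 6 gives

$$\mathbb E\sum_U(-1)^{|U|+1}\|\psi(\xi_U)\|^2=3(1-\varepsilon)-3(2-\varepsilon)+(3-\varepsilon)+O(1/m)=-\varepsilon+O(1/m).$$

Comparison with Lemma 9 yields $\varepsilon=O(k^{-3/8})$. For large $t$ this contradicts $\varepsilon\ge k^{-1/4}$. □

The coefficients of $\ell$ are in $\{0,\pm1\}$. If they are taken as weights and $v$ is prescribed as a terminal, then $B(G)$ gives a lower bound of at least 1, while $Q$ gives less than $t^{-c}$. Combining this with Theorem 2, we get the announced answer.

**Corollary 11.** *Fix $\eta>0$. Let $G$ have $n$ nodes, with $n$ large, and a complete minor of order at least $n^\eta$. For a suitable root $r$, the least size of a linear formulation of a set $Q$ with $r\text{-2ECSP}(G)\subseteq Q\subseteq B(G)$ is $n^{\Theta(\log n)}$, with constants depending only on $\eta$. The same holds for semidefinite formulations. For $G=K_n$ every root is suitable.*

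Node weights alone produce the same gap.

**Corollary 12.** *There is $c'>0$ such that, for infinitely many $n$, some graph $G$ with $n$ nodes and maximum degree three has nodes $r,v$ with the following property. For every relaxation $Q$ with a semidefinite formulation of size at most $n^{c'\log n}$, there are node weights in $\{0,\pm1\}$, all edge weights being zero, whose minimum is at least 1 over $B(G)\cap\{y_v=1\}$ and whose infimum is less than $n^{-c'}$ over $Q\cap\{y_v=1\}$.*

*Proof.* Replace each node of $K_t$ by a cycle of length $t-1$, so as to obtain a cubic graph $G'$. Take $r,v$ in $G'$ from Theorem 10. Let $G$ arise from $G'$ by subdividing each edge $e$ with a node, also called $e$. Then $n\le t^3$, and we put $c'=c/9$.

The image of $Q$ under the map given by $x'_e=y_e$ and $y'_a=y_a$, for edges $e$ and nodes $a$ of $G'$, satisfies the hypotheses of Theorem 10 for $G'$. So there are $S,W,F$ in $G'$ such that

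$$\sum_{e\in\delta_S(W)}y_e+y(\bar S)-\sum_{e\in F}y_e\tag{17}$$

is less than $t^{-c}\le n^{-c'}$ at some point of $Q$ with $y_v=1$.

It remains to bound (17) on $B(G)$. Add to $\bar S$ the nodes subdividing $\delta_S(W)\cup F$. Add to $W$ the other subdividing nodes adjacent to $W$. Take as forest the halves of the edges of $F$. No edge of $G$ leaves the new $W$ except towards the new $\bar S$.

By (1) and (2), both halves of an edge $e$ have value $y_e$ on $P(G)$. So the resulting function (7) equals (17) on $P(G)$, and it is at least $y_v$ on $B(G)$. □

## 4. Concluding remarks

We have shown that the inequalities of Baïou and Correa can all be enforced by a linear program of size $n^{O(\log n)}$. In the worst case, no linear or semidefinite relaxation of size $n^{o(\log n)}$ enforces them, even within a factor $n^{o(1)}$. Theorem 10 uses only 2-node connected subgraphs, so both bounds also apply to these inequalities for the polytope $r$-2NCSP$(G)$ considered in [2].

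The proof has two connections with complexity theory. First, by [9], a monotone formula for $r$–$v$ connectivity in $K_n$ gives a linear relaxation implying $\ell\ge y_v$, larger than the formula by a polynomial factor. The argument is that of Lemma 1. Theorem 10 therefore contains the $n^{\Omega(\log n)}$ bound of Karchmer and Wigderson [15] on the size of such formulas.

Second, Lemma 8 shows that a bounded polynomial that jumps by a constant on a constant fraction of the steps of a chain of length $\nu$ has degree $\Omega(\log\nu)$. This is the optimal bound for the approximate degree of ordered search, a question going back to Buhrman and de Wolf [6]. Bun and Voronova [7] proved $\Omega(\log\nu/(\log\log\nu)^2)$.

Our lower bound concerns formulations that are fixed before the weights are known. It says nothing about the running time of separation algorithms. It also uses weights of both signs and a large complete minor, which leaves two questions. *Is there a formulation of polynomial size that matches the bound of $B(G)$ for nonnegative weights and prescribed terminals? Is there one that matches it for all weights, in every class of graphs excluding a fixed minor?*
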